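\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\erf}{\operatorname{erf}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf The optimal order of exact confidence intervals for the Hurst parameter under an unknown nondecreasing trend}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}: A fractional Brownian motion of known scale, plus an arbitrary nondecreasing function, is observed on a grid of mesh $1/n$. For a fixed Hurst parameter $H$ and a fixed confidence level above $1/2$, we find the smallest possible order of the length of an exact confidence interval for $H$. The trend-free order $1/(\sqrt n\log n)$ can be kept if and only if $H\le1/2$. When the trend happens to be zero or Lipschitz, the optimal order is $n^{(2H-3)/4}/\log n$ for $1/2\le H\le5/6$, and $n^{2H-2}/\log n$ for $H\ge5/6$. In the worst case over bounded nondecreasing trends, it is $n^{H-1}/(\log n)^{5/2}$ for $H>1/2$. One explicit interval attains all these orders.

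\medskip\noindent{\bf Key words}: Exact confidence intervals; Fractional Brownian motion; Hurst parameter; Lower bounds; Monotone trend.

\medskip\noindent{\bf 2020 Mathematics Subject Classification}: 60G22; 62F25; 62C20; 62M09.}

\section{Introduction}

Throughout this note, $B$ is a standard fractional Brownian motion whose index $H\in(0,1)$ is unknown. Thus $B$ is centered and Gaussian, $B_0=0$ and $E(B_t-B_s)^2=|t-s|^{2H}$. For some $n\ge2$, the data are
\begin{equation}\label{model}
Y_{k/n}=B_{k/n}+f(k/n),\qquad k=0,\dots,n+1,
\end{equation}
where $f$ is an unknown element of the set $\M$ of nondecreasing functions on $[0,2]$. No bound on the size or regularity of $f$ is given. Write $P_{H,f}$ for the law of the data. An interval $J$ computed from the data is called {\sl exact}, with level $1-\varepsilon$, if
\begin{equation}\label{exact}
P_{H,f}(H\in J)\ge1-\varepsilon\qquad\text{for all }H\in(0,1)\text{ and all }f\in\M.
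\end{equation}

When $f$ is known to vanish and $H\le H^*<1$, Breton, Nourdin and Peccati \cite{BNP} used
$$S_n=\sum_{k=0}^{n-1}\big(Y_{\frac{k+2}n}-2Y_{\frac{k+1}n}+Y_{\frac kn}\big)^2$$
to build a non-asymptotic interval whose length has order $1/(\sqrt n\log n)$. Second differences remove affine trends, so their interval tolerates these. It does not tolerate all of $\M$: a unit jump adds about $2$ to $S_n$, whose fluctuations have order $n^{1/2-2H}$, and coverage is lost once $H>1/4$.

Our aim is to find how far their result extends to the model (\ref{model}), by any method. The answer involves two rates:
$$
r_n(H)=\frac1{\log n}\times\begin{cases}n^{-1/2},&H\le\frac12,\\ n^{(2H-3)/4},&\frac12<H\le\frac56,\\ n^{2H-2},&H>\frac56,\end{cases}
\qquad
\bar r_n(H)=\begin{cases}n^{-1/2}(\log n)^{-1},&H\le\frac12,\\ n^{H-1}(\log n)^{-5/2},&H>\frac12.\end{cases}
$$
Fix $H$ and $\varepsilon<1/2$. We prove that, with probability bounded away from zero, every exact interval has length at least of order $r_n(H)$ at {\sl every} trend, including $f=0$. At some bounded trends, the length is at least of order $\bar r_n(H)$. We then construct an exact interval that attains the first order at Lipschitz trends and the second at bounded trends.

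\smallskip

Breton and Coeurjolly \cite{BC} removed the bound $H^*$ from \cite{BNP} and treated an unknown scale. Kubilius and Melichov \cite{KM} extended the method to other Gaussian processes, including the fractional Ornstein--Uhlenbeck process. Without a trend, the order $1/(\sqrt n\log n)$ is known to be optimal \cite{CI,BF}, so our lower bounds are new only for $H>1/2$. Estimators of $H$ that resist outliers appear in \cite{Co}. The confusion between trends and long memory has been studied since \cite{BGW,Ku}; there the trend is added to a stationary series, while here it is added to the path. We know of no earlier exact interval for (\ref{model}), and of no lower bound beyond the parametric one.

The closest methods concern independent noise. Sparse shifts or jumps can imitate a change of Gaussian variance, see \cite{CJ,JR}. Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} showed that shifts of known sign yield a logarithmic gain, through the behavior of polynomials at an endpoint. Our exponent $5/2$ rests on the same mechanism. We also borrow moment matching from \cite{LNS}, and the reduction of confidence intervals to tests from \cite{Low}. The additional difficulty here is that nonnegative shifts must imitate a change in an entire long-memory covariance matrix.

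\smallskip

Section \ref{S2} contains three lemmas on Gaussian vectors. The main results are stated and proved in Section \ref{S3}.

\section{Three lemmas on Gaussian vectors}\label{S2}

We refer to \cite{NP} for Gaussian analysis, and $N$ denotes a standard normal variable. We often use Gebelein's inequality: if $N,N'$ are jointly Gaussian and standard with correlation $\rho$, then $|\operatorname{Cov}(F(N),G(N'))|\le|\rho|\sqrt{\Var F(N)\Var G(N')}$. The factor $|\rho|$ becomes $\rho^2$ after the first Hermite components are removed.

\begin{lemma}\label{Lvar}
Let $u_k,v_k$, $1\le k\le n$, be jointly Gaussian standard variables. Suppose that $Eu_kv_k=0$ for each $k$, and that the covariance matrix of $(v_k)$ has operator norm at most $8/3$. Let $\Phi_k,\Psi_k$ be smooth, with $|\Psi_k|,|\Psi_k'|,|\Phi_k'|\le1$ and $|\Phi_k''|\le2$. Then
$$E\Big(\sum_{k=1}^n\big(\Phi_k(v_k)-E\Phi_k(v_k)\big)\Psi_k(u_k)\Big)^2\le8n.$$
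\end{lemma}

\noindent{\bf Proof.} Write $v_k=X(e_k)$ for an isonormal process $X$, with Malliavin derivative $D$ and divergence $D^*$. Let $(P_t)$ be the one-dimensional Ornstein--Uhlenbeck semigroup and $h_k=\int_0^\infty e^{-t}P_t\Phi_k'\,dt$. Then $xh_k(x)-h_k'(x)=\Phi_k(x)-E\Phi_k(N)$ and $|h_k|,|h_k'|\le1$.

Put $F_k=h_k(v_k)\Psi_k(u_k)$. Since $Eu_kv_k=0$, the sum in the statement equals $D^*(\sum F_ke_k)$, and $\|DF_k\|^2\le2$. Its second moment is
$$E\Big\|\sum_kF_ke_k\Big\|^2+E\sum_{j,k}\langle DF_j,e_k\rangle\langle DF_k,e_j\rangle
\le\frac83n+E\sum_{j,k}\langle DF_j,e_k\rangle^2\le\frac83(n+2n).\qed$$

The next lemma has no dependence on the dimension. We write $\mathsf h^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance, and use the Hilbert--Schmidt norm on tensors.

\begin{lemma}\label{Lhel}
Let $W,W'$ be centered random vectors, independent of a standard Gaussian vector $\zeta$. For every integer $q\ge2$,
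$$\mathsf h^2(\zeta+W,\zeta+W')\le4e^{E|W'|^2/2}\sum_{j<q}\frac{\|EW^{\otimes j}-EW'^{\otimes j}\|^2}{j!}+2\,\frac{E|W|^q+E|W'|^q}{\sqrt{q!}}.$$
\end{lemma}

\noindent{\bf Proof.} Let $\varphi$ be the density of $\zeta$, and $\mathbf H_j$ the Hermite tensors. By Taylor's formula, $\varphi(x-w)$ differs from $\varphi(x)\sum_{j<q}\langle w^{\otimes j},\mathbf H_j(x)\rangle/j!$ by a function of $L^1$ norm at most $\|\partial_w^q\varphi\|_1/q!\le|w|^q/\sqrt{q!}$.

The two densities therefore satisfy $p-p'=\varphi\Pi+r$, where $\int\Pi^2\varphi$ is the sum over $j<q$ in the statement, and $\|r\|_1\le(E|W|^q+E|W'|^q)/\sqrt{q!}$. Distinguishing which of $|r|$ and $|\varphi\Pi|$ is larger, we get
$$(\sqrt p-\sqrt{p'})^2\le\min\{|p-p'|,(p-p')^2/p'\}\le2|r|+4\varphi^2\Pi^2/p'.$$
Finally, $p'\ge\varphi e^{-E|W'|^2/2}$ by Jensen's inequality.\qed

\medskip
The last lemma uses hypercontractivity to produce a cubature formula, an idea also found in \cite{HOL}.

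\begin{lemma}\label{Lcub}
Let $G$ be a Gaussian vector and $F$ a Borel set with $P(G\notin F)<9^{-q}/4$. Some finitely supported law on $F$ has the same moments as $G$ up to order $q$.
\end{lemma}

\noindent{\bf Proof.} Work in the support of $G$. If the claim fails, separation in the space of moments gives a nonzero polynomial $p$ of degree at most $q$, with $p\ge0$ on $F$ and $Ep(G)\le0$. Then
$$\|p(G)\|_1\le2E\,p(G)_-\le2P(G\notin F)^{1/2}\|p(G)\|_2<3^{-q}\|p(G)\|_2.$$
But hypercontractivity gives $\|p(G)\|_4\le3^{q/2}\|p(G)\|_2$, whence $\|p(G)\|_2\le3^q\|p(G)\|_1$ by H\"older's inequality.\qed

\section{Main results}\label{S3}

Let $\M(A)=\{f\in\M:f(2)-f(0)\le A\}$, and let $\mathcal L(A)$ be the set of $A$-Lipschitz elements of $\M$. The length of an interval $J$ is denoted by $|J|$.

\begin{theorem}\label{Tlow}
Fix $\varepsilon\in(0,1/2)$, $H\in(0,1)$ and $A,\alpha>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every interval $J$ satisfying (\ref{exact}) also satisfies
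\begin{align}
\inf_{f\in\M}P_{H,f}\big(|J|\ge c\,r_n(H)\big)&\ge1-2\varepsilon-\alpha,\label{lowa}\\
\sup_{f\in\M(A)}P_{H,f}\big(|J|\ge c\,\bar r_n(H)\big)&\ge1-2\varepsilon-\alpha.\label{lowb}
\end{align}
\end{theorem}

The matching interval is obtained by testing each candidate value $K\in(0,1)$. Set
$$\Delta_k=Y_{k/n}-Y_{(k-1)/n},\qquad X_k^\pm=\Delta_{k+1}\pm\Delta_k,\qquad\gamma_K(x)=\tfrac12\big(|x+1|^{2K}-2|x|^{2K}+|x-1|^{2K}\big),$$
$$\sigma_K=n^{-K}\sqrt{4-4^K},\qquad\tau_K=(2/n)^K,\qquad c_K=\min\Big\{1,\frac{\sigma_K}{\tau_K}\Big\},\qquad\Lambda_K=\frac1n\sum_{|r|<n}|\gamma_K(r/2)|^{3/2}.$$
With $\phi(x)=1-\sqrt2e^{-x^2/2}$ and $\psi(x)=\erf(x/\sqrt2)$, define
$$Q(K)=\frac1n\sum_{k=1}^n\phi\Big(\frac{X_k^-}{\sigma_K}\Big),\qquad T(K)=\frac1n\sum_{k=1}^n\phi\Big(\frac{X_k^-}{\sigma_K}\Big)\psi\Big(\frac{X_k^+}{\tau_K}\Big).$$
Put $z=\sqrt{6/\varepsilon}$, $e_n=z\sqrt{8/n}$, $\widehat A=|Y_{(n+1)/n}-Y_0|+2z$, and
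$$\widehat a(K)=\frac{\widehat A}{n\sigma_K},\qquad\widehat m(K)=\min\Big\{\widehat a(K),\ \frac{3(|T(K)|+e_n)}{c_K}+\frac{z^3\Lambda_K}{c_K^3}\Big\}.$$
For $0<\kappa\le1/80$, let $\omega=\kappa(\log n)^{3/4}$ and
$$G_\kappa(x)=\int_0^x\big(1-\cos(\omega\sqrt t)\big)dt,\qquad g_\kappa(x)=EG_\kappa(x+iN),$$
$$V(K,\kappa)=4n^{2K-2}+10\,n^{3\kappa-1}\sum_{|r|<n}\gamma_K(r)^2.$$
The function $G_\kappa$ is entire, and $g_\kappa$ is real on $\mathbb R$. For $K>1/2$, set $\mu_K=\min\{K-\frac12,1-K\}$ and $\kappa_K=1/\lceil20/\mu_K\rceil$. We {\sl accept} $K$ if
\begin{gather}
\frac1n\sum_{k=1}^n\frac{|X_k^-|}{\sigma_K}\le z+2\widehat a(K),\label{t1}\\
|Q(K)|\le e_n+\sqrt{\widehat a(K)\widehat m(K)},\label{t2}
\end{gather}
and if, in the case $K>1/2$, also
\begin{equation}\label{t3}
\Big|\frac1n\sum_{k=1}^ng_{\kappa_K}(n^K\Delta_k)\Big|\le2\widehat An^{K-1}+z\sqrt{V(K,\kappa_K)}.
\end{equation}
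Let $J_n$ be the smallest interval containing all accepted values. It depends only on the data and on $\varepsilon$.

\begin{theorem}\label{Tup}
For every $n\ge2$ and $\varepsilon\in(0,1)$, the interval $J_n$ satisfies (\ref{exact}). For fixed $\varepsilon$, $H\in(0,1)$ and $A>0$, as $n\to\infty$,
$$|J_n|=O_P(r_n(H))\ \text{ uniformly in }f\in\mathcal L(A),\qquad|J_n|=O_P(\bar r_n(H))\ \text{ uniformly in }f\in\M(A).$$
\end{theorem}

\begin{remark}{\rm
\begin{enumerate}
\item Inequality (\ref{lowa}) applies to $f=0$. For $H>1/2$, merely allowing for a nondecreasing trend costs a power of $n$, even on data from the model of \cite{BNP}.
\item Only the grid values of $f$ matter. Assuming $f$ smooth, without a bound on its derivatives, would not improve the rates.
\item The statistic $Q$ is a bounded substitute for $S_n$, and $T$ measures its bias. For a nondecreasing trend, a large second difference forces a large positive increment, and $T$ detects this association.
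\item Coverage is non-asymptotic, but the statements on length are not. Their constants depend on $H$, and the thresholds have not been optimized. We do not treat an unknown scale.
\end{enumerate}}
\end{remark}

In the proofs, $\eta=n^{H-1}$, and $\Gamma_K=(\gamma_K(j-k))_{j,k\in\mathcal W}$ with $\mathcal W=\{1,\dots,n+1\}$. We use the bound $|\gamma_K(x)|\le C(1+|x|)^{2K-2}$ and the classical formula
$$x^\top\Gamma_Kx=\frac1{2\pi}\int_{-\pi}^\pi|\hat x(t)|^2F_K(t)dt,\qquad F_K(t)=2\Gamma(2K+1)\sin(\pi K)\sum_{j\in\mathbb Z}\frac{1-\cos t}{|t+2\pi j|^{2K+1}},$$
where $\hat x(t)=\sum x_ke^{-ikt}$. Locally uniformly in $K$, it gives
\begin{equation}\label{spec}
F_K(t)\asymp|t|^{1-2K},\qquad|\partial_KF_K(t)|\le C\big(1+\big|\log|t|\big|\big)F_K(t).
\end{equation}

Theorem \ref{Tlow} will follow from the next statement, in which $d_{TV}$ is the total variation distance.

\begin{prop}\label{P}
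Fix $H\in(0,1)$ and $\alpha>0$. For $c>0$ small enough and $n$ large enough, there are random elements $f_0,f_1$ of $\M$, with $f_i(0)=0$ and $Ef_i(2)\le\alpha$, such that
$$d_{TV}\big(EP_{H,f_0},EP_{K,f_1}\big)\le\alpha$$
in each of two cases: {\rm(a)} $K=H+c\,r_n(H)$, with $f_0=0$; {\rm(b)} $K=H+c\,\bar r_n(H)$.
\end{prop}

\noindent{\bf Proof.} Put $\delta=(K-H)\log n$. We take $c\le1$, and the constants $C$ depend only on $H$. We describe the data by $(n^H\Delta_k)_{k\in\mathcal W}$. The noise has covariance $\Gamma_H$ under $H$, and $\Sigma=n^{2(H-K)}\Gamma_K$ under $K$. Any shift $\theta\in[0,\infty)^{\mathcal W}$ comes from some $f\in\M$ with $f(0)=0$ and $f(2)=n^{-H}\sum\theta_k$.

Suppose first that $H\le1/2$, and take $f_0=f_1=0$. Let $s\le3/4$ be near $H$. Since $|\hat x|^2\le(n+1)|x|^2$, (\ref{spec}) gives $x^\top\Gamma_sx\ge|x|^2/(Cn)$. Splitting the spectral integral at $|t|=n^{-6}$ then gives $|\partial_s\,x^\top\Gamma_sx|\le C(\log n)\,x^\top\Gamma_sx$. So the eigenvalues of $\Gamma_H^{-1}\Sigma$ lie in $[e^{-C\delta},e^{C\delta}]$. The Kullback--Leibler divergence is at most $Cn\delta^2=Cc^2$, and Pinsker's inequality concludes.

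From now on, $H>1/2$. For an interval $I\subset\mathbb Z$, let $|I|$ be its cardinality and $\one_I$ its indicator, restricted to $\mathcal W$. A dyadic interval is a set $(jM,(j+1)M]\cap\mathbb Z$, with $j\in\mathbb Z$ and $M\in\{1,2,4,\dots\}$.

\medskip\noindent{\it Step 1: decomposition of the change of covariance.} For $\ell\ge1$, put $\pi_s(\ell)=\gamma_s(\ell-1)-2\gamma_s(\ell)+\gamma_s(\ell+1)$. Then $\pi_s(1)=(9^s-4^{s+1}+7)/2$, which decreases to $0$ as $s\uparrow1$. For $\ell\ge2$,
$$\pi_s(\ell)=s(2s-1)(2s-2)(2s-3)\int_{[-\frac12,\frac12]^4}(\ell+t_1+\dots+t_4)^{2s-4}dt.$$
Hence, for $s$ near $H$ and all $\ell\ge1$,
$$0<\pi_s(\ell)\le C\ell^{2s-4},\qquad|\partial_s\log\pi_s(\ell)-2\log\ell|\le C.$$
Summing twice gives P\'olya's representation $\gamma_s(j)=\sum_\ell(\ell-|j|)_+\pi_s(\ell)$. Equivalently, $\Gamma_s=\sum_I\pi_s(|I|)\one_I\one_I^\top$, the sum running over finite intervals that meet $\mathcal W$. Thus
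$$\Gamma_H-\Sigma=\sum_Iw(|I|)\one_I\one_I^\top,\qquad w(\ell)=\int_H^Kn^{2(H-s)}\pi_s(\ell)\big(2\log(n/\ell)+O(1)\big)ds.$$
Let $L$ be the largest power of two below $c_0n$, with $c_0=c_0(H)$ small. For large $n$,
\begin{equation}\label{w}
0\le w(\ell)\le C\delta\ell^{2H-4}\quad(\ell\le L),\qquad|w(\ell)|\le C\delta\ell^{2H-4}(\ell/n)^{1-H}\quad(\ell>L).
\end{equation}
At most $C\ell$ intervals of length $\ell>L$ meet $\mathcal W$, so $\sum_{|I|>L}|w(|I|)|\le C\delta\eta^2$.

\medskip\noindent{\it Step 2: the noise has independent dyadic components.} We claim that
\begin{equation}\label{dom}
\sum_{S\text{ dyadic}}|S|^{2H-2}\one_S\one_S^\top\preceq C\Sigma.
\end{equation}
The sequence $k\mapsto\langle x,\one_{(k,k+M]}\rangle$ has a Fourier transform $f_M$ with $|f_M(t)|\le CM|\hat x(t)|/(1+M|t|)$ on $[-\pi,\pi]$. By Parseval's identity, and then the Cauchy--Schwarz inequality with weights $(1+M|t|)^{2-K}$,
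$$\sum_{|S|=M}\langle x,\one_S\rangle^2=\frac1{2\pi M}\int_{-\pi/M}^{\pi/M}\Big|\sum_{r\bmod M}f_M\Big(t+\frac{2\pi r}M\Big)\Big|^2dt\le CM\int_{-\pi}^\pi\frac{|\hat x(t)|^2dt}{(1+M|t|)^K}.$$
As $1/2<K<1$, the dyadic sum $\sum_MM^{2K-1}(1+M|t|)^{-K}$ is at most $C|t|^{1-2K}$. By (\ref{spec}), $\sum_S|S|^{2K-2}\langle x,\one_S\rangle^2\le Cx^\top\Gamma_Kx$. This implies (\ref{dom}), because $K>H$ and $\delta\to0$.

Every interval is a disjoint union of dyadic intervals, at most two of each length. So (\ref{dom}), applied with this decomposition of $I\cap\mathcal W$, yields
\begin{equation}\label{cm}
\one_I^\top\Sigma^{-1}\one_I\le C\eta^{-2}\qquad\text{for every interval }I.
\end{equation}
Set $\Sigma'=\Sigma+\sum_{|I|\le L}w(|I|)\one_I\one_I^\top\succeq\Sigma$. By (\ref{cm}) and Step 1, the trace norm of $\Sigma'^{-1/2}(\Gamma_H-\Sigma')\Sigma'^{-1/2}$ is at most $C\delta$. We may therefore replace $\Gamma_H$ by $\Sigma'$, at a cost $o(1)$ in total variation.

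\medskip\noindent{\it Step 3: reduction to independent blocks.} A {\sl block} is a dyadic interval $R$ of length $M\le L$ such that $R^*=R\cup(R+M)$ meets $\mathcal W$. There are at most $Cn$ blocks. Let $\mathcal I_R$ consist of the intervals $I$ with $\min I\in R$ and $M/2<|I|\le M$. These lie in $R^*$. Each interval of length at most $L$ that meets $\mathcal W$ belongs to exactly one $\mathcal I_R$. Define a linear map by
$$A_Rx=c_1\sum_S\Big(\frac{|S|}M\Big)^{(1-H)/2}|S|^{H-1}x_S\one_S,$$
where $S$ runs over the dyadic subintervals of $R^*$ with $|S|\le M$. A given $S$ occurs for at most two blocks of each length. By (\ref{dom}), we can thus fix $c_1=c_1(H)>0$ so that $\sum_RA_RA_R^\top\preceq\Sigma$.

For $I\in\mathcal I_R$, let $h_I$ have coordinate $c_1^{-1}(|S|/M)^{(1-H)/2}$ at each $S$ in the dyadic decomposition of $I$, and zero elsewhere. Put $p_I=w(|I|)M^{2-2H}$. Using (\ref{w}) and $\#\mathcal I_R\le M^2$, we have
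\begin{equation}\label{block}
A_Rh_I=M^{H-1}\one_I,\qquad|h_I|\le C,\qquad p_I\ge0,\qquad\sum_{I\in\mathcal I_R}p_I\le C\delta.
\end{equation}
Let $G_R=\sum_{I\in\mathcal I_R}\sqrt{p_I}N_Ih_I$, and let $\zeta_R$ be standard Gaussian vectors. With a suitable Gaussian vector $\Xi$, and all variables independent,
$$\Xi+\sum_RA_R\zeta_R\sim N(0,\Sigma),\qquad\Xi+\sum_RA_R(\zeta_R+G_R)\sim N(0,\Sigma').$$
It is now enough to find independent centered vectors $W_R^0,W_R^1$, with $W_R^0=0$ in case (a), and a number $\beta\le C\sqrt c\,\eta$, such that
\begin{gather}
A_RW_R^i\ge-\beta M^{H-1}\one_{R^*}\quad\text{coordinatewise},\label{pos}\\
\sum_R\mathsf h^2\big(\zeta_R+W_R^1,\ \zeta_R+G_R+W_R^0\big)\le Cc^2+o(1).\label{close}
\end{gather}
Indeed, $\sum_MM^{H-1}<\infty$, so $\theta^i=\sum_RA_RW_R^i+C_1\beta\one_{\mathcal W}$ is nonnegative for some $C_1=C_1(H)$. The associated trends satisfy $Ef_i(2)\le C\beta/\eta\le C\sqrt c$. Squared Hellinger distances are subadditive over products, so (\ref{close}) puts the two laws of the data within $Cc+o(1)$ in total variation. In case (a), the shift $\theta^0$ is deterministic, and by (\ref{cm}) its removal costs at most $C\beta/\eta\le C\sqrt c$.

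Three constructions complete the proof. Two of them use the vectors
$$W(a,\nu)=a\sum_{I\in\mathcal I_R}(\mathcal N_I-E\mathcal N_I)h_I,\qquad a,\nu>0,$$
where the $\mathcal N_I$ are independent Poisson variables with means $\nu p_I/a^2$. The cumulant tensor of order $j\ge2$ of $W(a,\nu)$ is $\nu a^{j-2}\sum p_Ih_I^{\otimes j}$. By (\ref{block}), this vector satisfies (\ref{pos}) with $\beta=C\delta\nu/a$.

\medskip\noindent{\it Step 4: case (a), $1/2<H\le5/6$.} Here $\delta=cn^{-1/4}\eta^{1/2}$. Take $a=n^{(1-2H)/4}$ and $W_R^1=W(a,1)$. Then
$$\delta/a=c\eta,\qquad\delta a=cn^{-1/2},\qquad\delta/a^2=cn^{(6H-5)/4}\le1.$$
The first identity gives (\ref{pos}). Fix $q=q(H)$ with $na^q\to0$. The vectors $W_R^1$ and $G_R$ have the same covariance. By the moment--cumulant formula, their moment tensors of order less than $q$ differ by at most $C\delta a$. The total Poisson mean is bounded, so $E|W_R^1|^q+E|G_R|^q\le Ca^q$. Lemma \ref{Lhel} bounds the sum in (\ref{close}) by $Cn(\delta^2a^2+a^q)=Cc^2+o(1)$.

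\medskip\noindent{\it Step 5: case (a), $H>5/6$.} Here $\delta=c\eta^2$. Fix an even $q=q(H)$ with $n\eta^q\to0$. We have
$$M^{1-H}(A_RG_R)_k=\sum_{\min I\le k}\sqrt{p_I}N_I-\sum_{\max I<k}\sqrt{p_I}N_I.$$
Both sums have independent increments in $k$. By Kolmogorov's inequality, $G_R$ violates (\ref{pos}) with probability at most $C\delta/\beta^2$. This is below $9^{-q}/4$ if $\beta$ is a large enough multiple of $\sqrt\delta$. Lemma \ref{Lcub} then provides a vector $W_R^1$ satisfying (\ref{pos}) and having the moments of $G_R$ up to order $q$. In particular, $E|W_R^1|^q=E|G_R|^q\le C\eta^q$. By Lemma \ref{Lhel}, the sum in (\ref{close}) is at most $Cn\eta^q=o(1)$.

\medskip\noindent{\it Step 6: case (b).} Here $\delta=c\eta(\log n)^{-3/2}$. Let $q=\lceil\log n\rceil$. For a small constant $a$ to be chosen, set
$$a_i=a\,i^2q^{-3/2},\qquad\nu_i=2\binom{2q}{q+i}\Big/\binom{2q}q\le2,\qquad1\le i\le q.$$
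A finite difference of order $2q$ annihilates $x^{2j}$ for $0\le j<q$. Therefore
$$\sum_i(-1)^{i+1}\nu_i=1,\qquad\sum_i(-1)^{i+1}\nu_ia_i^j=0\quad(1\le j<q).$$
Take $W_R^1=\sum_{i\text{ odd}}W(a_i,\nu_i)$ and $W_R^0=\sum_{i\text{ even}}W(a_i,\nu_i)$, with independent terms. Then $W_R^1$ and $G_R+W_R^0$ have the same cumulants, hence the same moments, up to order $q$. Condition (\ref{pos}) holds with $\beta=C\delta\sum\nu_i/a_i\le Cc\eta/a$.

Let $\mathcal N$ be the sum of all Poisson variables of the block, and $t=(1-H)/2$. For large $n$, $E\mathcal N\le C\delta q^3/a^2\le e^{-tq}$, so
$$E\mathcal N^q\le\sum_{j\ge1}(je^{-tj})^q/j!\le e\,t^{-q}.$$
Also $|W_R^i|\le C(a\sqrt q\,\mathcal N+\beta)$ and $(E|G_R|^q)^{1/q}\le C\sqrt{q\delta}$. For large $n$, both $W_R^1$ and $G_R+W_R^0$ thus have $L^q$ norm at most $Ca\sqrt q$, with $C$ independent of $a$. Since $q!\ge(q/e)^q$, Lemma \ref{Lhel} bounds each term of (\ref{close}) by $4(Ca\sqrt e)^q$. This is at most $4n^{-2}$ once $a=a(H)$ is small enough.\qed

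\medskip\noindent{\bf Proof of Theorem \ref{Tlow}.} Apply Proposition \ref{P} with $\alpha'=\alpha/(1+1/A)$. In case (a), add any $f\in\M$ to both trends, which leaves the distance unchanged. By (\ref{exact}), $P_{H,f}(H\in J,\ K\in J)\ge1-2\varepsilon-\alpha'$, and (\ref{lowa}) follows. In case (b), the same bound holds under $EP_{H,f_0}$. Markov's inequality gives $P(f_0\notin\M(A))\le\alpha'/A$, and (\ref{lowb}) follows.\qed

\medskip\noindent{\bf Proof of Theorem \ref{Tup}.} Separate the contributions of $B$ and $f$ by writing
$$n^H\Delta_k=\xi_k+\theta_k,\qquad X_k^-/\sigma_H=v_k+d_k,\qquad X_k^+/\tau_H=u_k+s_k.$$
The sequences $\xi,u,v$ are stationary and standard Gaussian, with $Eu_kv_k=0$ and $Eu_ju_k=\gamma_H((j-k)/2)$. By \cite[Section 3.2]{BC}, $\sum_j|Ev_jv_k|\le8/3$ for all $H\in(0,1)$, so Lemma \ref{Lvar} applies. With $A_f=f(\frac{n+1}n)-f(0)$, monotonicity gives
\begin{equation}\label{mono}
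\theta_k\ge0,\qquad\frac1n\sum_{k=1}^n\theta_k\le A_f\eta,\qquad s_k\ge c_H|d_k|,\qquad\frac1n\sum_{k=1}^n|d_k|\le\frac{2A_f}{n\sigma_H}.
\end{equation}

\noindent{\it Step 1: the function $g=g_\kappa$.} Write $G=G_\kappa$. The function $\chi(t)=\cos\sqrt t$ satisfies $\chi'(t)=-\frac12\int_0^1\chi(u^2t)du$. By induction, $|\chi^{(j)}|\le1/j!$ on $[0,\infty)$. For $\theta\ge0$, $\zeta\in\mathbb C$ and $j\ge1$, Taylor expansion at $\theta$ gives
$$|G^{(j)}(\theta+\zeta)|\le2\omega^{2j-2}\sum_{l\ge0}\frac{(\omega^2|\zeta|)^l}{l!^2}\le2\omega^{2j-2}e^{2\omega\sqrt{|\zeta|}}\le2\omega^{2j-2}n^{3\kappa/2}e^{\kappa|\zeta|^2/2}.$$
The last step is the arithmetic--geometric mean inequality. Consequently, for real $x$,
\begin{equation}\label{g}
|g^{(j)}(\theta+x)|\le3\omega^{2j-2}n^{3\kappa/2}e^{\kappa x^2/2}.
\end{equation}
The mean value property of entire functions gives $Eg^{(j)}(\theta+N)=G^{(j)}(\theta)$ for all $j\ge0$. Thus $g(\theta+N)$ has mean in $[0,2\theta]$ and first Hermite coefficient in $[0,2]$. By (\ref{g}) and the Poincar\'e inequality, its variance is at most $10n^{3\kappa}$.

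Put $U_\kappa(\rho)=\frac1n\sum_{k=1}^ng(\rho(\xi_k+\theta_k))$. For $H>1/2$, we have $\gamma_H\ge0$ and $n^{-2}\sum_{j,k\le n}\gamma_H(j-k)=\eta^2$. Treating the first Hermite component separately and using Gebelein's inequality for the rest, we obtain
\begin{equation}\label{U}
0\le EU_\kappa(1)\le2A_f\eta,\qquad\Var U_\kappa(1)\le V(H,\kappa).
\end{equation}

\noindent{\it Step 2: coverage.} Let $b_k=E\phi(v_k+d_k)=1-e^{-d_k^2/4}$, and put
$$a=\frac1n\sum b_k^{1/2},\qquad b=\frac1n\sum b_k,\qquad m=\frac1n\sum b_k^{3/2}.$$
Since $b_k^{1/2}\le\min\{1,|d_k|/2\}$, (\ref{mono}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{abm}
m\le b\le a\le A_f/(n\sigma_H),\qquad b\le\sqrt{am}.
\end{equation}
Write $\psi_k=\psi(u_k+s_k)$. From $\erf(x)^2\ge1-e^{-x^2}$ and (\ref{mono}), we get $E\psi_k=\erf(s_k/2)\ge c_Hb_k^{1/2}$. Decompose $T(H)=T_0+T_1+T_2$, where
$$T_0=\frac1n\sum\big(\phi(v_k+d_k)-b_k\big)\psi_k,\qquad T_1=\frac1n\sum b_k(\psi_k-E\psi_k),\qquad T_2=\frac1n\sum b_kE\psi_k\ge c_Hm.$$
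Lemma \ref{Lvar} bounds $ET_0^2$ and $E(Q(H)-b)^2$ by $8/n$. Gebelein's inequality and Young's convolution inequality give
$$ET_1^2\le n^{-2}\sum_{j,k}b_jb_k\,|\gamma_H((j-k)/2)|\le m^{4/3}\Lambda_H^{2/3}.$$
By Chebyshev's inequality, each of the following six bounds fails with probability at most $z^{-2}=\varepsilon/6$ (the last is needed only if $H>1/2$):
$$|B_{(n+1)/n}|\le2z,\qquad\frac1n\sum|v_k|\le z,\qquad|Q(H)-b|\le e_n,\qquad|T_0|\le e_n,$$
$$|T_1|\le zm^{2/3}\Lambda_H^{1/3},\qquad|U_{\kappa_H}(1)-EU_{\kappa_H}(1)|\le z\sqrt{V(H,\kappa_H)}.$$
Suppose that they all hold. Then $A_f\le\widehat A$, so (\ref{mono}) and (\ref{U}) give (\ref{t1}) and (\ref{t3}) at $K=H$. Moreover, $|T_1|\le\frac23c_Hm+\frac13z^3\Lambda_H/c_H^2$, whence
$$\tfrac13c_Hm\le|T(H)|+e_n+\tfrac13z^3\Lambda_H/c_H^2.$$
With (\ref{abm}), this shows that $a\le\widehat a(H)$ and $m\le\widehat m(H)$, and (\ref{t2}) follows. Hence $H$ is accepted, which proves (\ref{exact}).

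\medskip\noindent{\it Step 3: a first bound on the length.} In the remaining steps $A_f\le2A$, so $\widehat A=O_P(1)$. All $O_P$ and $o_P$ terms are uniform in $f$, and hold simultaneously for all accepted $K$.

For such a $K$, put $\lambda=\sigma_H/\sigma_K$ and note that $|\log\lambda|\ge|K-H|\log n$. By ergodicity and (\ref{mono}), $\frac1n\sum|v_k+d_k|\to\sqrt{2/\pi}$ in probability. So (\ref{t1}) gives $\sqrt{2/\pi}\le z/\lambda+o_P(1)$. Hence $\lambda=O_P(1)$ and $\widehat a(K)=O_P(\eta)$. By (\ref{t2}) and (\ref{abm}), both $Q(K)$ and $Q(H)$ are $O_P(n^{-1/2}+\eta)$.

Now $Q(K)=\frac1n\sum\phi(\lambda(v_k+d_k))$ is nondecreasing in $\lambda$. Its derivative at $\lambda=1$ tends in probability to $E[N\phi'(N)]=1/2$, and its second derivative is bounded on $[1/2,2]$ by an absolute constant. With probability tending to one, the derivative therefore exceeds $1/4$ on a fixed neighborhood of $1$, and
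\begin{equation}\label{loc}
x:=|\lambda-1|\le4\big(|Q(K)|+|Q(H)|\big)=O_P(n^{-1/2}+\eta).
\end{equation}
This proves both length bounds for $H\le1/2$. From now on $H>1/2$, so that $x$ and $|K-H|\log n$ are $O_P(\eta)$.

\medskip\noindent{\it Step 4: Lipschitz trends.} For $f\in\mathcal L(A)$, the shifts $d_k,s_k$ are $O(\eta)$. Thus $b=O(\eta^2)$, while $m$ and $T_2$ are $O(\eta^3)$. The decay of $\gamma_K$ gives $\Lambda_K\le C(n^{-1/2}+n^{3K-3})$ for all $K$. The moment bounds of Step 2 now yield
$$Q(H)=O_P(n^{-1/2}+\eta^2),\qquad T(H)=O_P(n^{-1/2}+\eta^3).$$
Regard $T(K)$ as a function of $\lambda$ and $\lambda'=\tau_H/\tau_K$, where $|\log\lambda'|\le|\log\lambda|$. Its second derivatives are bounded near $(1,1)$. Up to $O(\eta)$, its first derivatives at $(1,1)$ are
$$\frac1n\sum v_k\phi'(v_k)\psi(u_k)\qquad\text{and}\qquad\frac1n\sum\phi(v_k)u_k\psi'(u_k).$$
Each has the form $\frac1n\sum\Phi(v_k)\Psi(u_k)$ with $\Psi$ odd. By Lemma \ref{Lvar}, it equals $E\Phi(N)\cdot\frac1n\sum\Psi(u_k)+O_P(n^{-1/2})$, which is $O_P(\eta)$ by Gebelein's inequality. Taylor's formula gives
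$$\widehat m(K)\le O_P(1)\,(n^{-1/2}+\eta^3+\eta x).$$
Inserting this in (\ref{t2}) and (\ref{loc}), we find
$$x\le O_P(1)\,\big(\eta^2+n^{-1/4}\eta^{1/2}+\eta\sqrt x\big).$$
Hence $x=O_P(\eta^2+n^{-1/4}\eta^{1/2})$, and $|K-H|=O_P(r_n(H))$.

\medskip\noindent{\it Step 5: bounded trends.} For $K$ near $H$, the number $\kappa_K$ takes at most two values, neither exceeding $\mu_H/20$. Fix one of them, $\kappa$. Since $\frac1n\sum_{|r|<n}\gamma_K(r)^2\le Cn^{2K-2-2\mu_K}\log n$, we have $V(K,\kappa)\le Cn^{2K-2}$ near $H$. By (\ref{U}) and (\ref{t3}), every accepted $K$ with $\kappa_K=\kappa$ satisfies
\begin{equation}\label{Udiff}
|U_\kappa(n^{K-H})-U_\kappa(1)|=O_P(\eta).
\end{equation}
With probability tending to one, $\max|\xi_k|\le2\sqrt{\log n}$ and, by Step 3, $|n^{K-H}-1|\le\eta\log n$. By (\ref{g}), $|g'|+|g''|\le Cn^{6\kappa}\log^2n$ on $[-3\sqrt{\log n},\infty)$. On that event, (\ref{mono}) gives
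$$\sup_{|\rho-1|\le\eta\log n}\Big|U_\kappa'(\rho)-\frac1n\sum\xi_kg'(\xi_k)\Big|\le Cn^{6\kappa}\eta\log^4n\longrightarrow0.$$
The average on the left has mean $Eg''(N)=G''(0)=\omega^2/2$. By (\ref{g}) and Gebelein's inequality, its variance is at most $C\eta^2n^{3\kappa}\to0$. So $U_\kappa'\ge\omega^2/4$ on this range of $\rho$, with probability tending to one. Since $\omega^2=\kappa^2(\log n)^{3/2}$, (\ref{Udiff}) yields
$$|n^{K-H}-1|=O_P\big(\eta(\log n)^{-3/2}\big),$$
that is, $|K-H|=O_P(\bar r_n(H))$.\qed

\begin{remark}{\rm
The transition at $H=5/6$ is visible in Step 4 of the proof of Proposition \ref{P}, where each block receives on average at most of order $n^{(6H-5)/4}$ Poisson points. Below $5/6$, the trends used there rise through rare bursts, and their third cumulant limits the variance they can imitate. Above $5/6$, it is more effective to let the increments fluctuate at every step around a linear drift. That drift is itself hidden by the fractional Brownian motion.}
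\end{remark}

\end{document}
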